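# Markovian Coupling vs. Conductance When the Chain May Be Changed

Claude

*Autonomous unpublished manuscript*

## Abstract

Anil Kumar and Ramesh showed that the Jerrum-Sinclair chain can mix in polynomial time while each of its Markovian couplings takes exponential time. We ask whether such a gap survives if the chain may be modified before it is coupled.

Consider a lazy, irreducible, symmetric chain with $N$ states, conductance $\Phi$ and nonzero transition probabilities at least $p$. We show that it can be censored, by rejecting each move with a suitable probability, so that it has a Markovian coupling which coalesces in time polynomial in $\log N$, $1/\Phi$ and $1/p$. Censoring cannot increase the spectral gap, so this coupling also bounds the mixing time of the original chain. The censoring is not explicit.

For non-uniform distributions the answer is different. We construct a distribution on $\{0,1\}^n$ whose single-bit Metropolis chain mixes in polynomial time. Yet for every chain that preserves this distribution and changes at most $n/13$ bits per step, every Markovian coupling takes time $2^{\Omega(\sqrt n)}$. The chain need not be reversible, and it may carry up to $\sqrt n/500$ bits of extra memory.

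## 1 Introduction

Conductance characterizes rapid mixing of reversible chains up to polynomial factors [16], and so do multicommodity flows [21]. Unrestricted coupling is also complete, by a theorem of Griffeath [14]. Most couplings in use, however, are *Markovian*: each copy makes a correctly distributed move given the past of both copies. Anil Kumar and Ramesh [1] asked whether these couplings are as powerful as conductance. They found a bipartite graph on which the Jerrum-Sinclair chain for matchings mixes rapidly, although every Markovian coupling needs exponential time. Guruswami [15] surveys this comparison of methods.

**Changing the Chain.** The lower bound of [1] concerns one fixed transition matrix, whereas a coupling proof often begins by choosing the matrix. Bubley and Dyer [5] couple linear extensions after giving unequal probabilities to the adjacent transpositions. Vigoda [22] couples colourings by flipping two-coloured components with tuned probabilities, and transfers the conclusion to the Glauber dynamics by comparison. Later improvements retune these probabilities [9, 7].

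The question about the method therefore has a second form. If some local chain samples a distribution rapidly, must some local chain for that distribution have a fast Markovian coupling? Locality is essential here, since a chain that draws a fresh sample at every step can be coupled at once.

The lower bounds known to us do not decide this question. Those of [1] and of Burdzy and Kendall [6] concern fixed chains. Chen et al. [9] treat all choices of Vigoda's flip probabilities, but only for one-step contraction of the Hamming distance. Ding et al. [11] treat bounding chains for colourings.

**Our Results.** We show that the answer is yes for symmetric chains whose nonzero transition probabilities are at least inverse polynomial, and no for general distributions.

A *censoring* of a symmetric chain proposes moves as the chain does, and accepts the move from $x$ to $y$ with some probability $a(x,y)=a(y,x)$. It adds no states and no moves, and it can only decrease the spectral gap.

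Theorem 1 concerns a lazy, irreducible, symmetric chain with $N$ states, conductance $\Phi$ and smallest nonzero transition probability $p$. It gives a censoring with a Markovian coupling that coalesces in time polynomial in $(\log N)/(\Phi p)$. The coupling can even be taken to contract a suitable metric at every step. Thus, when $\log N$ and $1/p$ are polynomial, Markovian coupling of censorings characterizes rapid mixing, just as conductance does. This includes the Jerrum-Sinclair chain on the graph of [1]. Like Griffeath's theorem, this is an existence result. We do not obtain efficiently computable acceptance probabilities, and the degree of the polynomial is large.

Theorem 2 gives a distribution on $\{0,1\}^n$ whose single-bit Metropolis chain mixes in $O(n^6)$ steps. For any chain that preserves this distribution and changes at most $n/13$ bits per step, a Markovian coupling started from two independent samples needs $2^{\Omega(\sqrt n)}$ steps. The bound covers non-reversible chains, and lifted chains as in [8] with up to $\sqrt n/500$ extra bits. The distribution is built for the purpose. To our knowledge, this is the first separation of the two methods that holds for all local chains at once.

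**Constructing the Coupling.** Inside the transition graph we find most of a large subdivided copy of the cube-connected cycles [20]. The random walk on this network is easy to couple, and we make all other moves rare.

Expanders are known to contain all sparse graphs of nearly linear size as minors [17, 10]. A minor does not suffice for our argument. A Markovian coupling can correlate only simultaneous moves, so we need corresponding paths to have equal lengths. Draganić, Krivelevich and Nenadov [12] obtain prescribed lengths under expansion hypotheses much stronger than ours. We route along random walks, as Broder, Frieze and Upfal do [3], and equalize the lengths by dependent random choice [13].

**Ruling Out All Local Chains.** In a graph of large girth, two walkers can meet only if one of them leaves some vertex by an exit named in advance. We replace each vertex by a weighted gadget of degree three. A Markov chain can head for a named exit only through states from which that exit is likely, and for a typical exit these states have small total weight. The gadget is designed so that a set of small weight carries almost no traffic along short walks.

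**Road-map.** Section 2 contains definitions. Section 3 finds the subdivision, and Section 4 uses it to prove Theorem 1. Section 5 constructs the weighted graph, and Section 6 proves Theorem 2. Sections 5 and 6 are independent of Sections 3 and 4.

## 2 Preliminaries

All chains are finite. The standard facts used below can be found in [18].

### 2.1 Markovian Couplings

A *Markovian coupling* of a chain $Q$ is a process $(X_t,Y_t)$ adapted to a filtration $(\mathcal F_t)$ such that, given $\mathcal F_t$, the state $X_{t+1}$ has law $Q(X_t,\cdot)$ and $Y_{t+1}$ has law $Q(Y_t,\cdot)$. This includes the history-dependent couplings of [1]. Given the joint past at a stopping time, each component continues as a copy of $Q$.

The coupling is *time-invariant* if the joint law of the next step depends only on the current pair. The *meeting time* is $\tau=\min\{t:X_t=Y_t\}$. The following lemma is folklore; see [2] for related results.

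**Lemma 1** *Suppose that from every pair of states some Markovian coupling of $Q$ has $E\tau\le L$. Then there are a metric $\rho$, with $1\le\rho(x,y)\le L$ for $x\ne y$, and a time-invariant coupling under which $E\rho(X_1,Y_1)\le(1-1/L)\rho(x,y)$ from every pair $(x,y)$.*

**Proof:** Let $\rho_0=0$ and $\rho_{j+1}(x,y)=\mathbf 1\{x\neq y\}+\min E\rho_j(X_1,Y_1)$, where the minimum is over couplings of $Q(x,\cdot)$ and $Q(y,\cdot)$. Transportation distances inherit the triangle inequality, so each $\rho_j$ is a pseudometric. By induction the sequence is nondecreasing, and $\rho_j(x,y)\le E\min(\tau,j)$ for every Markovian coupling from $(x,y)$.

The limit $\rho$ is therefore at most $L$ and satisfies the same recurrence. For $x\ne y$, a minimizing coupling gives $E\rho(X_1,Y_1)=\rho(x,y)-1$. ∎

For a reversible chain, such a contraction implies a spectral gap of at least $1/L$ [18, Theorem 13.1].

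### 2.2 Symmetric Chains and Censoring

Let $P$ be a symmetric irreducible chain on a set $\Omega$ of $N\ge2$ states. Assume that it is *lazy*, that is, $P(x,x)\ge1/2$ for all $x$. Let $p\le 1/2$ be its smallest nonzero entry. Its *transition graph* joins distinct states $x,y$ when $P(x,y)>0$. Its conductance is
$$\Phi=\min_{0<|A|\le N/2}\frac1{|A|}\sum_{x\in A,\ y\notin A}P(x,y).$$
The spectral gap $\gamma(P)$ satisfies
$$\Phi^2/2\le\gamma(P)\le2\Phi,\qquad |P^t(x,y)-1/N|\le e^{-\gamma(P)t}.\tag{1}$$

A *censoring* of $P$ is a symmetric chain $Q$ on $\Omega$ with $Q(x,y)\le P(x,y)$ for $x\ne y$. It is again lazy. Comparing Dirichlet forms gives $\gamma(Q)\le\gamma(P)$. If also $Q\ge\eta P$ off the diagonal, then $\gamma(Q)\ge\eta\gamma(P)$.

## 3 Existence of a Subdivision

Let $P$ be as in Section 2.2 and let $0<\epsilon<1$. Put
$$r=1+\lceil2\Phi^{-2}\ln 2N\rceil,\qquad \beta=\frac1{4(9r)^3},\qquad\theta=\frac{\epsilon\beta^3}2,\qquad\delta=\frac{\epsilon\theta^{10}}{144r^2}.$$
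Then $r\ge\log_2N$, and $P^{r-1}(x,y)\ge1/(2N)$ by (1). We will embed graphs with at most $\delta N$ vertices. So in this section we may assume $\delta N\ge1$, and in particular $N\ge420r^2$.

**Links.** A *link* from $x$ to $y$ is a trajectory of $r-1$ steps of $P$, started at $x$ and conditioned to end at $y$. We also regard it as a connected subgraph of the transition graph. Unless stated otherwise, links are drawn independently given their endpoints.

**Lemma 2** *Two links whose four endpoints are independent and uniform have a common state with probability at most $2r^2/N$.*

**Proof:** The law of either link has density at most 2 with respect to the law of a stationary trajectory. So it contains a given state with probability at most $2r/N$. Sum this over the at most $r$ states of the other link. ∎

**Forks.** A *fork* consists of seven states $o,y_1,y_2,y_3,z_1,z_2,z_3$ and six links: $A_i$ from $o$ to $y_i$ and $B_i$ from $y_i$ to $z_i$, for $i=1,2,3$. Let $\nu$ be the law of a fork whose seven states are independent and uniform. An *$i$-connector* between forks $F$ and $F'$ is a link from $z_i$ to $z_i'$.

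Two links are *consecutive* if the construction gives them a common endpoint. These are the pairs $A_i,A_j$ and $A_i,B_i$ within a fork, and the pairs formed by an $i$-connector and the link $B_i$ of either of its forks. A collection of links is *clean* if any two non-consecutive members have no state in common.

**Lemma 3** *In a clean fork, $A_1\cup A_2\cup A_3$ contains a tripod, that is, three paths of positive length that start at a common centre and are otherwise disjoint. The tripod meets $B_i$ in exactly one state $a_i$, which is the far end of its $i$th leg.*

**Proof:** Cut $A_i$ at its first state $a_i$ in $B_i$. The three cut walks form a connected graph. For $j\ne i$ the link $A_j$ avoids $B_i$. Hence $a_i\neq o$, the state $a_i$ has degree one in this graph, and it is the only state of the graph in $B_i$. A minimal subtree containing $a_1,a_2,a_3$ has exactly these three leaves, so it is the required tripod. ∎

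Fix one such tripod for each clean fork. Suppose that $F$, $F'$ and an $i$-connector $S$ are clean together. Choose, by a fixed rule, a path from $a_i$ to $a_i'$ in $B_i\cup S\cup B_i'$. This path meets the two disjoint tripods only at its ends. Adding the two $i$th legs gives a path between the centres, which we call the *route*. A route has at most $9r$ states.

**Equalizing the Lengths.** Given lengths $\ell_1,\ell_2,\ell_3$, let $w_i(F,F')$ be the probability that a random $i$-connector is clean together with $F,F'$ and gives a route of length $\ell_i$. Call the ordered pair $(F,F')$ *compatible* if $w_1w_2w_3\ge\beta$. In that case each $w_i\ge\beta\ge\theta$.

Let $\Gamma(F_1,F_2,F_3)$ be the set of forks $F'$ for which all three pairs $(F_j,F')$ are compatible. Call the triple *poor* if $\nu(\Gamma(F_1,F_2,F_3))<\theta$.

**Lemma 4** *There are positive lengths $\ell_1,\ell_2,\ell_3<9r$ and a set $U$ of forks with $\nu(U)\ge\theta$ such that three independent samples from $\nu$ conditioned on $U$ form a poor triple with probability at most $\epsilon$.*

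**Proof:** Draw independent forks $F,F'$ and one $i$-connector for each $i$. By Lemma 2, these 15 links are clean with probability at least $1-210r^2/N\ge1/2$. There are at most $(9r)^3$ triples of route lengths, so for one of them $E[w_1w_2w_3]\ge2\beta$. With these lengths, $(F,F')$ is compatible with probability at least $\beta$.

Draw $F'$ from $\nu$, and let $U$ be the set of $F$ for which $(F,F')$ is compatible. Put $I=\nu(U)^3$, and let $I'$ be the $\nu^3$-measure of the poor triples in $U^3$. Convexity gives $EI\ge\beta^3$. A poor triple lies in $U^3$ with probability less than $\theta$, so $EI'\le\theta$.

Hence some $F'$ has $I-I'/\epsilon\ge\beta^3/2$. For this choice, $\nu(U)\ge I\ge\theta$ and $I'\le\epsilon I$. ∎

**Lemma 5** *Let $H$ be a simple cubic bipartite graph on $h\le\delta N$ vertices, with its edges properly coloured by $1,2,3$. Obtain $\hat H$ by replacing each edge of colour $i$ by a path of length $\ell_i$. Then there is a set $W$, containing at least a $1-4\epsilon$ fraction of the vertices of $\hat H$, such that $\hat H[W]$ is isomorphic to a subgraph of the transition graph of $P$.*

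**Proof:** We choose a fork for every vertex of $H$ and a connector for every edge. The choices within each stage are conditionally independent.

1. Each left vertex receives a fork from $\nu$ conditioned on $U$.
2. A right vertex is *dead* if the forks $F_1,F_2,F_3$ of its neighbours form a poor triple. A dead vertex receives a fork from $\nu$. Any other right vertex receives one from $\nu$ conditioned on $\Gamma(F_1,F_2,F_3)$.
3. Each edge of colour $i$ receives an $i$-connector from its left fork to its right fork. Unless the right end is dead, the connector is conditioned to be clean together with the two forks and to give a route of length $\ell_i$.

Every conditioning is on an event of probability at least $\theta$. Moreover, each link is determined by a set of at most five choices that depends on no other choice: a connector, the right fork at its end, and the three adjacent left forks. Thus an event concerning two links has probability at most $\theta^{-10}$ times its probability in the experiment with no conditioning. By Lemma 2, two non-consecutive links intersect with probability at most $2r^2\theta^{-10}/N$.

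Call a vertex of $H$ *bad* if it is dead, or if one of its nine links meets a link not consecutive to it. Its nine links are the six in its fork and its three connectors. There are at most $8h$ links in all, so a vertex is bad with probability at most
$$\epsilon+9\cdot8h\cdot2r^2\theta^{-10}/N\le2\epsilon .$$

Call an edge *good* if neither end is bad. A good edge of colour $i$ has a route of length $\ell_i$. The routes of two disjoint good edges lie in non-consecutive links and are disjoint. If two good edges share a vertex, their routes use different legs of its tripod. By Lemma 3 and cleanness, they meet only at its centre.

So the routes of the good edges form a copy of the corresponding part of $\hat H$. Let $W$ be the vertex set of this part; it induces no other edges in $\hat H$. Every vertex of $\hat H$ lies on some subdivided edge, so it belongs to $W$ with probability at least $1-4\epsilon$. Some outcome is at least as good as the average. ∎

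## 4 The Censored Chain and Its Coupling

**The Network.** Let $d$ be even, with $4\le d\le r$. Let $H$ be the cube-connected cycles graph, with $h=d2^d$ vertices $(z,j)\in\mathbb Z_2^d\times\mathbb Z_d$. *Cycle edges* join $(z,j)$ to $(z,j+1)$, and have colour 1 or 2 according to the parity of $j$. *Cube edges* of direction $j$ join $(z,j)$ to $(z+e_j,j)$, and have colour 3. The parity of $j+\sum_i z_i$ gives a bipartition. Let $\hat H$ be the subdivision with any positive lengths $\ell_1,\ell_2,\ell_3<9r$.

The group $\mathbb Z_2^d$ acts on $\hat H$ by translation. Each orbit has size $2^d$ or $2^{d-1}$. There are at most $2d\cdot9r\le18r^2$ orbits.

The *word* of a vertex of $\hat H$ is the $z$-component of the nearer end of its subdivided edge. The exact midpoint of a cube edge of direction $j$ has the letter $*$ in position $j$ instead. A vertex is determined by its orbit and its word.

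**Instructions.** Number the edges at each vertex of $\hat H$ by $1,2$ or by $1,2,3$, invariantly under translation. The exception is the midpoint of a cube edge, where edge 1 leads towards the letter 0 and edge 2 towards the letter 1.

At each step, each *instruction* $(i,c)\in\{1,2,3\}\times\{0,1\}$ is issued with probability $q=p/6$. With the remaining probability none is issued. A walker obeys $(i,c)$ as follows.

1. If its vertex has no edge $i$, it stays.
2. If $\ell_3$ is odd and edge $i$ is the middle edge of a cube edge of direction $j$, it goes to the end of that middle edge whose $j$th letter is $c$.
3. Otherwise it crosses edge $i$ exactly when $c=1$.

A walker thus crosses each incident edge with probability $q$. Its transition matrix $R$ is symmetric and translation invariant. Put $T=\lceil10^5r^5/p^2\rceil$, which depends on neither $d$ nor $\epsilon$.

**Lemma 6** *Two walkers that start in the same orbit and obey the same instructions meet within $T$ steps with probability at least $3/4$.*

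**Proof:** The walkers always occupy a common orbit. Their $j$th letters can change only when they enter or leave a midpoint of direction $j$, or when rule 2 is applied in direction $j$. Each of these events gives both walkers the same letter. So they have met once, for every $j$, they have visited such a midpoint or applied rule 2 in direction $j$.

The orbit of a walker is a reversible chain on $M\le18r^2$ states. Its stationary probabilities are at least $1/(2M)$, and adjacent orbits have transition probability at least $q$. In a reversible chain, the expected time to hit a neighbouring state is at most the reciprocal of the stationary flow along that edge. Hence all expected hitting times here are at most $2M^2/q$.

When $\ell_3$ is odd, each visit to the appropriate orbit is followed by rule 2 with probability $2q$. For either parity, the expected time needed for one direction is therefore at most $2M^2/q^2$. The total over all directions is at most $2dM^2/q^2\le T/4$. Markov's inequality finishes the proof. ∎

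**Theorem 1** *There is an absolute constant $C$ with the following property. Let $P$ be a lazy, irreducible, symmetric chain on $N\ge2$ states, with conductance $\Phi$ and smallest nonzero entry $p$. Put $K=(\log_2N)/(\Phi p)$. Then $P$ has a censoring $Q$ such that:*

1. *$K^{-C}P(x,y)\le Q(x,y)\le P(x,y)$ for all $x\ne y$.*
2. *Copies of $Q$ started at all $N$ states can be run together so that any two form a Markovian coupling, and all of them merge in expected time at most $K^C$.*
3. *Some time-invariant coupling of $Q$ contracts, in expectation and by a factor $1-K^{-C}$ per step, a metric whose nonzero values lie in $[1,K^C]$.*

**Proof:** Take $\epsilon=1/(64(T+1))$ in Section 3, and put $\eta=1/(8T)$. The quantities $r,T,1/\eta,1/\delta$ are bounded by fixed powers of $K$. Statement 3 follows from statement 2 and Lemma 1, so we prove the first two.

Suppose first that $\delta N<64$. Take $Q=P$, and let copies move independently until they merge. By (1), two given copies merge within $r$ steps with probability at least $1/(4N)\ge\delta/256$. A union bound over pairs gives statement 2.

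Otherwise, let $d\ge4$ be the largest even integer with $h=d2^d\le\delta N$. Then $d\le r$ and $h\ge\delta N/6$. Apply Lemma 5 and identify $W$ with its image in $\Omega$. For $x\ne y$ define
$$Q(x,y)=\eta P(x,y)+q\cdot\mathbf 1\{xy\text{ is an edge of }\hat H[W]\}.$$
This is symmetric and satisfies statement 1.

We use two kinds of random maps from $\Omega$ to itself. Under a map of the first kind, all states make independent moves of $Q$. A map of the second kind acts as follows.

- With probability $\eta$ there is an *interruption*, and all states make independent moves of $P$.
- Each of the six instructions is issued with probability $q$. All states of $W$ obey it, except that a move leaving $W$ is cancelled. The other states stay.
- With the remaining probability all states stay.

Under either kind of map, each state moves according to $Q$. So independent maps, applied to all copies, couple any two copies in a Markovian way. A *round* consists of $s=\lceil r/\eta\rceil$ maps of the first kind followed by $T$ maps of the second kind.

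For $a,b\in W$, let $u(a,b)$ be the probability that $T$ maps of the second kind merge $a$ and $b$. Put $u=0$ for all other pairs of vertices of $\hat H$. Choose $a$ uniformly in $\hat H$ and $b$ uniformly in the orbit of $a$, and start the walkers of Lemma 6 there.

Both walkers are stationary for $R$. So the probability that either is outside $W$ at some time in $0,\dots,T$ is at most $2(T+1)\cdot4\epsilon=1/8$. The probability of an interruption is at most $\eta T=1/8$. If neither event occurs, the maps move $a$ and $b$ exactly as the walkers move. Lemma 6 now gives $Eu(a,b)\ge1/2$. No pair $(a,b)$ has probability more than $1/(h2^{d-1})=2d/h^2$. Therefore
$$\sum_{a,b\in W}u(a,b)\ge\frac{h^2}{4d}.$$

Since $\gamma(Q)\ge\eta\gamma(P)$, the bound (1) applied to $Q$ gives $Q^s(x,a)\ge1/(2N)$ for all $x,a$. During the first part of a round, two copies are independent until they merge. Hence one round merges copies at any $x,y$ with probability at least
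$$\sum_{a,b\in W}Q^s(x,a)Q^s(y,b)u(a,b)\ \ge\ \frac{h^2}{16dN^2}\ \ge\ \frac{\delta^2}{576r}=:\kappa .$$
After $j$ rounds, some pair is still apart with probability at most $N^2(1-\kappa)^j$. All copies therefore merge in expected time $O((s+T)\kappa^{-1}\log N)$, which is at most a fixed power of $K$. ∎

**Corollary 1** *Consider a family of lazy, irreducible, symmetric chains in which $\log N$ and $1/p$ are polynomial in a size parameter. Then $1/\Phi$ is polynomial if and only if each chain has a censoring that admits, from every pair of states, a Markovian coupling with polynomial expected meeting time.*

**Proof:** One direction is Theorem 1. For the other, suppose the expected meeting times of a censoring $Q$ are at most $L$. Lemma 1 and Section 2.2 give $2\Phi\ge\gamma(P)\ge\gamma(Q)\ge1/L$. ∎

**Examples.** The Jerrum-Sinclair chain on a bipartite graph with $n+n$ vertices is lazy and symmetric, with $\log N=O(n\log n)$ and $1/p\le2n^2$. Its conductance is inverse polynomial when the ratio of near perfect to perfect matchings is polynomial [16]. So Corollary 1 applies to every such graph, including the graph of [1]. By Mizgerd's theorem [19], it also applies to the lazy Glauber dynamics on the $(\Delta+2)$-colourings of any graph of maximum degree $\Delta$.

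The dependence on $p$ cannot be dropped. The lazy walk on the incidence graph of a projective plane has conductance $\Omega(1)$ and $p=\Theta(N^{-1/2})$. Distinct vertices have at most one common neighbour. Under any censoring and any Markovian coupling, two separate copies therefore meet at the next step with probability at most $3p$.

## 5 Existence of a Weighted Graph G

Let $m$ be a large integer and put $k=m^2$. Let $\mathbb F$ be the field with $2^m$ elements. Let $\mathcal P$ be the additive group of polynomials in $\mathbb F[\xi]$ that have degree at most $m$ and whose coefficient of $\xi^m$ is 0 or 1. It has $D=2^{k+1}$ elements.

We read a binary string $s$ of length $jm$, where $0\le j\le m$, as a sequence $\alpha_1,\dots,\alpha_j$ of field elements. We put $\varphi_s=\prod_{i\le j}(\xi-\alpha_i)$.

**The Gadget.** Its vertices are the pairs $(x,s)$, where $x\in\mathcal P$ and $s$ is a binary string of length at most $k$. The weight of $(x,s)$ is $2^{-|s|}$.

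- For $|s|<k$, *tree edges* join $(x,s)$ to $(x,s0)$ and $(x,s1)$.
- For $|s|=k$, a *leaf edge* joins $(x,s)$ to $(x+\varphi_s,s)$. These edges form a matching, since $\mathbb F$ has characteristic two.

The $D$ vertices with $s$ empty are the *roots*.

**The Graph.** Since $D$ is a prime power, there is a generalized hexagon of order $(D,D)$. Its incidence graph is bipartite and $(D+1)$-regular, with $2(D^6-1)/(D-1)$ vertices, girth 12 and second largest eigenvalue $\sqrt{3D}$ [4, Section 6.5]. Delete a perfect matching. The resulting graph $\Lambda$ is $D$-regular and has girth at least 12. It has between $2D^5$ and $4D^5$ vertices, and its second eigenvalue is at most $\sqrt{3D}+1\le D/2$.

Take one gadget for each vertex of $\Lambda$, and assign its roots bijectively to the incident edges. For each edge of $\Lambda$, join the two assigned roots by an *outer edge*. Call the result $G$, and let $\pi$ be the distribution proportional to the weights.

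The graph $G$ has maximum degree 3 and at most $4D^7$ vertices. The values of $\pi$ at adjacent vertices differ by a factor of at most 2. For an edge $e=uv$ put $\pi_e=\min(\pi(u),\pi(v))$, and let
$$\mathcal E(f)=\sum_{e=uv}\pi_e(f(u)-f(v))^2.$$

**Lemma 7** *Every real function $f$ on $G$ satisfies $\mathrm{Var}_\pi f\le O(k^2)\,\mathcal E(f)$.*

**Proof:** First consider the walk on $\mathcal P$ that adds $\varphi_s$ for a uniform string $s$ of length $k$. Its eigenvalues are the numbers
$$E(-1)^{c_0+\mathrm{Tr}(c_1\sigma_1+\dots+c_m\sigma_m)},\qquad c_0\in\{0,1\},\quad c_1,\dots,c_m\in\mathbb F.$$
Here $\sigma_i$ is the $i$th elementary symmetric polynomial in $\alpha_1,\dots,\alpha_m$, and $\mathrm{Tr}$ is the trace to the field with two elements.

If $c_1=\dots=c_m=0$, we get the trivial eigenvalue 1 and the eigenvalue $-1$. Otherwise $\sum_i c_i\sigma_i=\alpha_1L_1+L_0$, where $L_0,L_1$ are polynomials in $\alpha_2,\dots,\alpha_m$ and $L_1$ is nonzero of degree less than $m$. The average over $\alpha_1$ vanishes unless $L_1=0$. By the Schwartz-Zippel lemma this has probability at most $m2^{-m}$. So the walk has spectral gap at least $1/2$.

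Let $\pi_0$ be the probability of a root. Sums over $a$ below run over all roots of $G$, and $a_s$ is the vertex with string $s$ in the tree of $a$. Cauchy-Schwarz along tree paths gives, for each $i\le k$,
$$\pi_0\sum_a2^{-i}\sum_{|s|=i}(f(a_s)-f(a))^2\le k\,\mathcal E(f).\tag{2}$$

Within a gadget, the roots $x$ and $x+\varphi_s$ are joined by two tree paths and a leaf edge. Writing $a+\varphi_s$ for the second root, (2) gives
$$\pi_0\sum_aE_s(f(a)-f(a+\varphi_s))^2\le3(2k+2)\mathcal E(f).$$
Let $g(a)$ be the gadget of $a$, and let $\bar f(g)$ be the mean of $f$ over the roots of $g$. The spectral gap found above yields
$$\pi_0\sum_a(f(a)-\bar f(g(a)))^2\le O(k)\mathcal E(f).\tag{3}$$

Each root lies on one outer edge, so (3) implies $\pi_0\sum_{gg'\in E(\Lambda)}(\bar f(g)-\bar f(g'))^2\le O(k)\mathcal E(f)$. If $c$ is the mean of $\bar f$, the eigenvalue bound for $\Lambda$ then gives
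$$\pi_0D\sum_g(\bar f(g)-c)^2\le O(k)\mathcal E(f).\tag{4}$$
By (2), (3) and (4), each of the $k+1$ depths contributes $O(k)\mathcal E(f)$ to $\sum_v\pi(v)(f(v)-c)^2$. ∎

**Blocks.** Let $0\le j\le m$. A *block of level $j$* in a gadget is specified by a string $s$ of length $jm$ and a residue class modulo $\varphi_s$. It consists of the vertices $(x,s')$ for which $x$ is in that class and $s$ is a prefix of $s'$. Its *ports* are its vertices with $s'=s$. The block of level 0 is the gadget itself. Leaf edges below $s$ preserve the residue modulo $\varphi_s$, so a walk can enter or leave a block only at a port.

For $j<m$, the *successors* of a port $(x,s)$ of level $j$ are the $2^m$ ports $(x,s\alpha)$, where $\alpha\in\mathbb F$. Each has $2^{-m}$ times the weight of $(x,s)$.

Let $(x,s)$ and $(x',s)$ be distinct ports of one block. Then $(x,s\alpha)$ and $(x',s\alpha')$ lie in the same block of level $j+1$ only if $\alpha=\alpha'$ and $\alpha$ is a root of the nonzero polynomial $(x-x')/\varphi_s$. Hence *at most $m$ successors of the one port share a block of level $j+1$ with a successor of the other.*

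The next lemma is the main property of $G$. Put $\zeta=(m+1)2^{-m/2}$.

**Lemma 8** *For every root $y$ and every set $S$ of vertices, there is a set $Z$ with $\pi(Z)\le\zeta\pi(S)$ that has the following property. Every walk that stays in the gadget of $y$, uses only vertices of $S\setminus Z$, and leads from another root to $y$ has length at least $2^m$.*

**Proof:** Put $J=2^{m/2}$. Call a block *crowded* if more than $J$ of its ports are in $S$. If the gadget of $y$ is crowded, take $Z=\{y\}$. Then $\pi(Z)\le\pi(S)/J$, and there are no such walks.

Otherwise, consider every uncrowded block of level $j<m$ in this gadget, and every port $u\in S$ of that block. Put a successor $u'$ of $u$ into $Z$ in the following two cases.

1. The block of level $j+1$ containing $u'$ also contains a successor of another port, belonging to $S$, of the same block of level $j$.
2. Case 1 does not hold, but the block of level $j+1$ containing $u'$ is crowded.

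Case 1 holds for at most $Jm$ successors of $u$, and these have total probability at most $(m/J)\pi(u)$. So case 1 contributes at most $(m/J)\pi(S)$.

A crowded block has at most one port chosen in case 2, since two such ports would both fall under case 1. It also has more than $J$ ports in $S$, each with the same weight as the chosen one. Distinct blocks have disjoint sets of ports. So case 2 contributes at most $\pi(S)/J$, and $\pi(Z)\le\zeta\pi(S)$.

We prove the following claim by downward induction on $j$. In an uncrowded block of level $j$, a walk in $S\setminus Z$ between distinct ports has length at least $2^{m-j}$. For $j=m$ this is clear.

Let $j<m$, and let the walk run from port $u$ to port $v$. Consider its maximal segments inside blocks of level $j+1$. Each begins and ends at a port of its block. Call a segment *effective* if these two ports differ.

Only leaf edges change the first coordinate, so there is at least one effective segment. The first effective segment begins at a successor of $u$, and the last ends at a successor of $v$. Neither successor is in $Z$. By case 1 they lie in different blocks, so the two segments are different. By case 2 both blocks are uncrowded. Each of the two segments therefore has length at least $2^{m-j-1}$.

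This proves the claim, and the case $j=0$ gives the lemma. ∎

## 6 Bounding Coupling Time for All Local Chains

We first treat an arbitrary chain whose states can be placed on $G$ so that all moves are short.

**Lemma 9** *Put $M=2^{m/20}$. Let $Q$ be a chain on a finite set $\Omega$ with a stationary distribution $\mu$. Suppose that $\psi:\Omega\to V(G)$ satisfies:*

1. *$|\psi^{-1}(v)|\le M$ and $\mu(\psi^{-1}(v))\le M\pi(v)$ for every vertex $v$;*
2. *$\psi(z)$ and $\psi(z')$ are at distance at most 2 whenever $Q(z,z')>0$.*

*Then every Markovian coupling of $Q$ started from $\mu\times\mu$ has $\Pr(\tau\le2^{m/20})=O(2^{-m/20})$.*

**Proof:** Put $T=\lfloor2^{m/20}\rfloor$ and $\theta=2^{-m/10}$. The *shadow* of a trajectory of $Q$ is the walk in $G$ obtained by applying $\psi$ and joining successive images by fixed shortest paths. For a set $A$ of vertices, let $A^+$ be the set of vertices within distance 2 of $A$. The bounds on degrees and weight ratios give $\pi(A^+)\le49\pi(A)$.

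*Likely roots.* For a root $y$, let $h_y(z)$ be the probability that the shadow of $T$ steps started at $z$ visits $y$. Define
$$S_y=\psi(\{z:h_y(z)\ge\theta\})^+.$$
The shadow has at most $3T$ vertices, so $\sum_yh_y(z)\le3T$ for each $z$. Thus each $z$ has $h_y(z)\ge\theta$ for at most $3T/\theta$ roots, and
$$\sum_y\pi(S_y)\le147\,TM/\theta.$$
Apply Lemma 8 to each pair $y,S_y$, and let $Z$ be the union of the resulting sets. Then $\pi(Z)\le147\,\zeta TM/\theta$.

*Targets.* Let $d_t$ be the distance in $\Lambda$ between the gadgets containing $\psi(X_t)$ and $\psi(Y_t)$. The outer edges form a matching, so each copy crosses at most one of them per step. Hence $d_t$ changes by at most 2 per step.

If $d_\sigma\in\{4,5\}$, there is a unique shortest path $g_0,g_1,\dots,g_{d_\sigma}$ from the gadget of $X_\sigma$ to that of $Y_\sigma$. The *$\sigma$-target* of $X$ is the root of $g_1$ assigned to the edge $g_1g_2$. The $\sigma$-target of $Y$ is the root of $g_3$ assigned to $g_3g_2$. Both are determined at time $\sigma$.

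*Three unlikely events.*

(a) We have $d_0\le3$. Under $\pi$ the gadget is uniform, and a ball of radius 3 in $\Lambda$ has at most $2D^3$ vertices. So this event has probability at most $M/D^2$.

(b) One of the two shadows meets $Z$ by time $T$. Each copy is stationary, so this event has probability at most
$$2(T+1)M\pi(Z^+)=O(\zeta T^2M^2/\theta)=O(m2^{-m/5}).$$

(c) There are a time $\sigma<T$ with $d_\sigma\in\{4,5\}$ and a copy, with $\sigma$-target $y$, for which the following happens. At some time $t\in[\sigma,T]$ the copy is in a state with $h_y<\theta$, and yet its shadow visits $y$ between times $t$ and $T$. For a fixed $\sigma$ and a fixed copy, the first $t\ge\sigma$ with $h_y<\theta$ is a stopping time. Since the coupling is Markovian, the later visit has conditional probability less than $\theta$. So this event has probability at most $2T\theta$.

Together these events have probability $O(2^{-m/20})$. Suppose that none of them occurs and that $\tau\le T$. We derive a contradiction.

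*A copy must cross a gadget.* Let $\sigma$ be the last time before $\tau$ with $d_\sigma\ge4$. Then $d_\sigma\in\{4,5\}$, and $d_t\le3$ for $\sigma<t\le\tau$. Lift the path $g_0,\dots,g_{d_\sigma}$ to the universal covering tree of $\Lambda$. Starting from its two ends, lift the subsequent moves of the copies between gadgets.

The lifted copies are at distance $d_t$ for $\sigma\le t\le\tau$. Indeed, if this holds at time $t-1$, then at time $t$ the tree path between them projects to a non-backtracking walk of length at most 7. The ends of this walk are also joined by a shortest path of length at most 3. The girth exceeds 10, so the two coincide.

The lifted copies therefore meet, and one of them visits the lift of $g_2$. Say that it is $X$; the argument for $Y$ is the same with $g_3$ in place of $g_1$. The first visit of $X$ to the lift of $g_2$ comes from the lift of $g_1$, which $X$ must have entered by a different edge. So after time $\sigma$ the shadow of $X$ contains a walk inside the gadget $g_1$ from another root to its $\sigma$-target $y$.

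Since (c) fails, every state of $X$ from time $\sigma$ until this visit to $y$ has $h_y\ge\theta$. Hence the walk lies in $S_y$. Since (b) fails, it avoids $Z$. Its length is at most $2T<2^m$, which contradicts Lemma 8. ∎

It remains to write the vertices of $G$ as bit strings. The *Metropolis chain* for a distribution $\mu$ on $\{0,1\}^n$ runs on the support of $\mu$. At each step it does nothing with probability $1/2$. Otherwise it proposes to flip a uniformly chosen bit, and accepts the move from $\omega$ to $\omega'$ with probability $\min(1,\mu(\omega')/\mu(\omega))$.

**Theorem 2** *Let $c=1/500$. For every sufficiently large $n$ there is a distribution $\mu$ on $\{0,1\}^n$ with the following properties.*

1. *The Metropolis chain for $\mu$ has spectral gap $\Omega(n^{-5})$ and mixing time $O(n^6)$. Its nonzero transition probabilities are $\Omega(n^{-2})$.*
2. *Let $A$ be a set with $1\le|A|\le2^{c\sqrt n}$. Let $Q$ be any chain on $\{0,1\}^n\times A$ that changes at most $n/13$ of the $n$ bits in a step, and that has a stationary distribution $\hat\mu$ with first marginal $\mu$. Then every Markovian coupling of $Q$ started from $\hat\mu\times\hat\mu$ satisfies*
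$$\Pr(\tau\le2^{c\sqrt n})\le2^{-c\sqrt n}.$$

**Proof:** Put $b=\lfloor n/3\rfloor$ and $m=\lfloor\sqrt{b/40}\rfloor$. For large $n$ we have $m\ge\sqrt n/12$, and $G$ has at most $2^{7k+9}\le2^{0.18b}$ vertices. By the Gilbert-Varshamov bound, we can assign codewords $w(v)\in\{0,1\}^b$ to the vertices so that any two differ in more than $b/4$ positions. We use $3b$ bits and fix any remaining bits to 0.

Orient the edges of $G$ arbitrarily. For an edge $e$ from $u$ to $v$ and for $0\le i\le3b$, let $\omega_{e,i}$ take its first $i$ bits from $w(v)w(v)w(v)$ and its other bits from $w(u)w(u)w(u)$. We say that these strings *lie on* $e$. Let $\mu$ be the law of $\omega_{e,i}$ when $e$ is chosen with probability proportional to $\pi_e$ and $i$ is uniform. The normalizing sum $\sum_e\pi_e$ lies between $1/4$ and $3/2$.

In a string lying on $e$, at least two of the three parts are codewords of endpoints of $e$. So for strings lying on $e$ and $e'$, some part is such a codeword in both. This gives:

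$(*)$ *If strings lying on $e$ and $e'$ differ in at most $b/4$ positions, then $e$ and $e'$ share an endpoint.*

An edge shares an endpoint with at most four other edges, and their values of $\pi_e$ are within a factor 2 of its own. By $(*)$, a string lying on $e$ therefore has probability between $\Omega(\pi_e/n)$ and $O(\pi_e)$. Applying $(*)$ to strings that differ in one bit gives the bound on transition probabilities.

*Mixing.* For a function $f$ on the support of $\mu$, put
$$B(f)=\sum_e\pi_e\sum_{i=1}^{3b}(f(\omega_{e,i})-f(\omega_{e,i-1}))^2 .$$
By $(*)$, each edge of the hypercube appears at most five times in this sum. If it appears for $e$, its stationary flow in the Metropolis chain is $\Omega(\pi_e/n^2)$. So $B(f)$ is at most $O(n^2)$ times the Dirichlet form of that chain.

Let $\tilde f(v)=f(w(v)w(v)w(v))$. Cauchy-Schwarz gives $\mathcal E(\tilde f)\le nB(f)$. Comparing each $\omega_{e,i}$ with $\omega_{e,0}$ and using Lemma 7, we get
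$$\mathrm{Var}_\mu f\le O(n)B(f)+O(1)\,\mathrm{Var}_\pi\tilde f\le O(n^3)B(f).$$
Hence the spectral gap is $\Omega(n^{-5})$. All nonzero values of $\mu$ are at least $2^{-O(n)}$, so the mixing time is $O(n^6)$.

*Coupling.* Restrict $Q$ to the support of $\hat\mu$, which it never leaves. For each string $\omega$ in the support of $\mu$, fix an edge on which it lies and an endpoint of that edge. Let $\psi(\omega,a)$ be this endpoint.

The preimage of a vertex $v$ has at most $3(n+1)|A|$ elements, which is at most $2^{m/20}$ for large $n$. By $(*)$, the strings in this preimage lie only on edges that share an endpoint with an edge at $v$. So the preimage has probability $O(\pi(v))$. Finally, $n/13\le b/4$, so by $(*)$ a step of $Q$ moves $\psi$ by distance at most 2.

Lemma 9 therefore applies. Since $m/20\ge\sqrt n/240$, statement 2 follows for large $n$. ∎

Every chain obtained by rejecting moves of this Metropolis chain, while preserving $\mu$, is covered by statement 2. So Theorem 1 does not extend to all reversible chains, even with $\log N$ replaced by the logarithm of the reciprocal of the smallest stationary probability.

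## 7 Conclusions

For a lazy symmetric chain with at most exponentially many states and inverse polynomial transition probabilities, a superpolynomial gap between Markovian coupling and conductance can always be removed by rejecting moves. For non-uniform distributions, such a gap can persist across all local chains.

Three questions remain open. Does the Jerrum-Sinclair chain have a censoring as in Theorem 1 whose acceptance probabilities can be computed in polynomial time? Can $\sqrt n$ in the time bound of Theorem 2 be replaced by $n$ when there is no extra memory? Does the obstruction of Theorem 2 occur for a natural spin system?
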